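# Identification of Partially Observed Gibbs Fields and the Blackwell–Koopmans Problem in Dimension Two and Higher.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive Markov chain can never be recovered from the law of a non-injective function of its state. We prove that Markov fields on $\mathbf Z^d$, $d\ge2$, behave in the opposite way. Take a Gibbs field with a hidden component, having any finite number of values, and an observed component, which may be binary. For almost every potential of a given finite range, and in every phase, the law of the observations on a fixed finite window determines the whole potential up to a relabelling of the states. The potential can then be estimated from one picture of $n$ sites at rate $n^{-1/2}$, without simulation and without any mixing condition.

## 1 Introduction.

The general model for imperfect observations studied by Younes [18] is a Gibbs field with values in a product $F^h\times F^o$, of which only the second coordinate is seen. Nothing is assumed about the form of the noise: observed spins may interact with each other and with hidden spins at other sites. Such models are very rich (see [13]), and the general results on their estimation take for granted that the observations determine the parameter. Consistency of maximum likelihood [7] rests on this. The analysis in [18] of Chalmond's EM Gibbsian algorithm [6] needs Dobrushin's condition together with the invertibility of a matrix $W_1-W_2$, a local identifiability condition that is obtained there only for weak noise.

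In dimension one, the question whether a function of a Markov process determines the process is the problem of Blackwell and Koopmans [5], and the answer is negative. As Gilbert [11] showed, there are continuous families of chains with the same observed law (see section 5). Positive results for chains ([17], [2], [1]) assume conditionally independent noise, with different laws for different hidden states. In the general model, all the states $(x^h,y)$ with the same $y$ produce the same observation, so these methods do not apply. On lattices, the identification results that we know concern particular models, such as the noisy Ising field [10].

We show that for $d\ge2$ the general model is identifiable at almost every parameter. This holds for all finite $F^h$ and $F^o$ with $|F^o|\ge2$, for every finite range and at every temperature.

Our starting point is the form of $W_2$ in [18]. It is a conditional covariance, given the observations, between the energy and the score of the pseudo likelihood [4]. It would vanish if this score were replaced by a conditionally centred function *of the observations alone*. Such functions exist: the number of observed patterns in a window is exponential in its volume, while the number of constraints imposed by centring is exponential in its boundary. We prove that they determine the model. The dimension enters through the connectedness of a set of directions, which fails on the line.

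Several ideas come from elsewhere. Comparing ranks of tables of probabilities goes back to [5] and [11], and conditional centring as a substitute for mixing is used for complete data in [8]. Our centred functions and our observability condition are analogues of the parent Hamiltonians and of the injectivity of tensor networks [16]. The closest result to theorem 1 is the uniqueness theorem of [14] for normal tensor networks on a finite graph, from which we take the argument of lemma 4. That theorem does not apply here. We only have a marginal of a law in an unknown phase, and the tensors of a Gibbs field are not normal, because two bonds leaving a corner site carry the same spin (cf. [15]). Generic injectivity is proven in [12] for unconstrained tensors with at least $2^d$ output symbols. Our proof of theorem 2 perturbs the weights of the cluster states of quantum information, and estimates a character sum in the spirit of [3].

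Section 2 describes the model. Identification is proven in section 3 and applied to estimation in section 4. Section 5 gathers some comments, including the limits of the results.

## 2 Model.

Let $d\ge2$, and let $N=-N$ be a finite subset of $\mathbf Z^d\setminus\{0\}$ which spans $\mathbf R^d$. Sites $s,t$ are neighbors if $t-s\in N$, and a clique is a set of mutual neighbors. Put $\bar N=N\cup\{0\}$. For $A\subset\mathbf Z^d$ we write
$$A^\circ=\{s: s+\bar N\subset A\},\qquad \partial A=A\setminus A^\circ .$$
We call $A$ convex if it contains all the lattice points of its convex hull. A linear form on $\mathbf R^d$ is *generic* if it is injective on $\mathbf Z^d$. Such forms are dense.

Let $K$ be the convex hull of $N$, let $\mathcal V\subset N$ be its set of vertices, and put $\Lambda_L=LK\cap\mathbf Z^d$. By Carathéodory's theorem, a point of $LK$ is a combination of at most $d+1$ vertices with nonnegative coefficients of sum $L$. Hence
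$$\Lambda_L=\bigcup_{v\in\mathcal V}(kv+\Lambda_{L-k})\qquad\text{for integers }0\le k\le L/(d+1). \tag{1}$$

Let $F$ be a finite set with $|F|\ge2$. A potential is a translation invariant family of functions $\lambda_C:F^C\to\mathbf R$ indexed by the cliques, and $w_C=\exp(-\lambda_C)$ are its weights. For finite $\Delta$, we denote by $\gamma_\Delta\phi$ the average of a function $\phi$ over $x_\Delta$, with probabilities proportional to $\prod_{C\cap\Delta\ne\emptyset}w_C(x)$. We shall constantly use two rules:

- $\gamma_{\Delta'}\gamma_\Delta=\gamma_{\Delta'}$ if $\Delta\subset\Delta'$;
- $\gamma_\Delta(\phi\phi')=\phi'\,\gamma_\Delta\phi$ if $\phi'$ does not depend on $x_\Delta$.

A Gibbs field is a law on $F^{\mathbf Z^d}$ which is invariant under all the $\gamma_\Delta$. It need not be unique or stationary.

Given the field $X$, the observations $Y_s$ are independent, with laws $Q(\cdot|X_s)$ on a finite set $F^o$. Our main case is the deterministic one, $Y_s=o(X_s)$ for a map $o:F\to F^o$. **The model of [18] corresponds to $F=F^h\times F^o$, with $o$ the second projection.** We allow a general $Q$ because this makes the uniqueness statement stronger.

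A function is said to be *on $A$* if it depends on finitely many coordinates, all in $A$. If $f$ is an observed function, that is, a function of $y$, we put $Qf(x)=E[f(Y)|X=x]$.

The $\gamma_\Delta$ are determined by the table $\ell$ of the conditional log-odds of $x_0$ given $x_N$. This table is linear in the potential, so it ranges over a vector space. The parameter is $\theta=(\ell,Q)$, and $\mathcal G(\theta)$ is the set of its Gibbs fields. A *relabelling* of $\theta$ is its image under a bijection of $F$ onto another alphabet or onto itself. Relabelling has no effect on the observations.

For finite $A$, let $\Psi_{\theta,A}$ be the matrix with entries $P(Y_A=y\,|\,X_{\partial A}=\xi)$, with rows indexed by $y$. For an observed function $f$ on $A$,
$$\gamma_{A^\circ}Qf(\xi)=\sum_y f(y)\,\Psi_{\theta,A}(y,\xi). \tag{2}$$
We say that $A$ is *observable* if the columns of $\Psi_{\theta,A}$ are linearly independent. Equivalently, for every function $\phi(x)$ on $A$ there is an observed $f$ on $A$ with $\gamma_{A^\circ}(Qf-\phi)=0$.

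We say that $\theta$ is *regular of order $L$*, where $L\ge d$, if:

i) for every $v\in\mathcal V$ and every configuration outside $\{0,v\}$, the matrix $\prod_{C\supset\{0,v\}}w_C(x)$, indexed by $(x_0,x_v)$, is invertible;

ii) $\Lambda_L$ is observable.

Both conditions involve finitely many determinants, and neither concerns the decay of correlations. Given $L$, we put
$$\Lambda=\Lambda_{2L+1},\qquad \Gamma=\Lambda_{4L+2},\qquad \Lambda^v=\Lambda_L-Lv\quad(v\in\mathcal V).$$
Then $0\in\partial\Lambda^v$, $\Lambda^v\subset\Lambda_{2L}$, and
$$\Lambda^v\subset\{u\le0\}\quad\text{whenever the linear form $u$ is maximal on $K$ at $v$.} \tag{3}$$
Finally, we write $\Psi_\theta=\Psi_{\theta,\Lambda}$, and denote by $V(\theta)$ the span of its columns.

## 3 Identification from partial observations.

### 3.1 Results.

**Theorem 1** *Let $\theta$ be regular of order $L$ and $\pi\in\mathcal G(\theta)$. Let $\theta'$ be any parameter with the same $N$ and $F^o$, on an alphabet $F'$ with $|F'|\le|F|$, and let $\pi'\in\mathcal G(\theta')$.*

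*a) If $Y_\Gamma$ has the same law in the two models, then $\theta'$ is a relabelling of $\theta$.*

*b) If the whole field $Y$ has the same law in the two models, this relabelling carries $\pi$ to $\pi'$.*

**Theorem 2** *Let $Y_s=o(X_s)$, and assume that no fibre $o^{-1}(y)$ contains more than half of $F$. There exists $L$ such that the potentials for which the parameter is regular of order $L$ form an open set whose complement has Lebesgue measure zero. The same holds within any linear space of potentials that contains all the one-site and two-site potentials.*

The assumption of theorem 2 holds for $F=F^h\times F^o$ as soon as $|F^o|\ge2$.

### 3.2 Centred functions.

In this subsection we assume only i). A function $\phi$ of finitely many coordinates is *centred* if $\gamma_\Delta\phi=0$ for some finite $\Delta$. Centred functions form a vector space, and we write $\phi\sim\phi'$ if $\phi-\phi'$ is centred.

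**Lemma 1** *Let $A$ be convex, possibly infinite.*

*a) If $\phi$ is a centred function on $A$, then $\gamma_\Delta\phi=0$ for some finite $\Delta\subset A^\circ$. In particular, $\phi=0$ if $A^\circ$ is empty.*

*b) If $\phi\sim\phi'$ are functions on $A$ and $t\notin A^\circ$, then $k(x_t)\phi\sim k(x_t)\phi'$ for every $k:F\to\mathbf R$.*

To prove a), we may take $A$ finite and nonempty. Suppose that $\gamma_\Delta\phi=0$ and $\Delta\not\subset A^\circ$. It is enough to show that a site can be removed from $\Delta$.

Some point of $\Delta+\bar N$ lies outside the convex hull of $A$. So there is a generic $u$ with $\max_\Delta u+\max_Ku>\max_Au$. Let $s\in\Delta$ and $v\in\mathcal V$ be the maximizers, and put $t=s+v$. Then $t\notin A\cup\Delta$, and $s$ is the only neighbor of $t$ in $\Delta$. Therefore $g=\gamma_{\Delta\setminus\{s\}}\phi$ does not depend on $x_t$. The equation $\gamma_\Delta g=0$ reads
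$$\sum_{x_s}g(x)\,Z(x)\prod_{C\supset\{s,t\}}w_C(x)=0,$$
where $Z>0$ is the sum over $x_{\Delta\setminus\{s\}}$ of the product of the other weights, and does not depend on $x_t$. Letting $x_t$ vary and using i), we get $g=0$.

For b), apply a) to $\phi-\phi'$ and note that $t\notin\Delta$. ◇

**Lemma 2** *Let $\phi$ be a function on $S$, $t\in\mathbf Z^d$ and $v\in\mathcal V$. There is a function $\tilde\phi$ on $(S\cup(t+\bar N))\setminus\{t+v\}$ with $\gamma_t(\phi-\tilde\phi)=0$.*

Fix all coordinates except $x_t$ and $x_{t+v}$. The equations $\gamma_t\tilde\phi=\gamma_t\phi$, one for each value of $x_{t+v}$, form a linear system in the $|F|$ values of $\tilde\phi$. Up to positive diagonal factors on both sides, its matrix is the one in i). ◇

The next lemma recognizes the functions of a single hidden spin: they are those which can be represented from every side of the site. This is where $d\ge2$ is needed.

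**Lemma 3** *For each $v\in\mathcal V$ let $\phi_v$ be a function on $\Lambda^v$, and assume that $\phi_v\sim\phi_{v'}$ for all $v,v'$. Then there is a unique $g:F\to\mathbf R$ with $\phi_v\sim g(x_0)$.*

Uniqueness follows from lemma 1 a) with $A=\{0\}$. Existence takes two steps.

*First step.* Fix a site $t$ and a function $k$ on $F$, and consider the open set of linear forms
$$O_t=\{u: u(t)+\max_Ku>0\}=\bigcup_{v\in\mathcal V}\{u:u(t+v)>0\}.$$
This set is connected. Indeed, two nonempty half-spaces of the union meet unless the corresponding vectors $t+v$ have opposite directions. In that case, since the vectors $t+v$ span $\mathbf R^d$ and $d\ge2$, a third half-space meets them both.

Let $u\in O_t$ be maximal on $K$ at two vertices $v,v'$. By (3), $\phi_v$ and $\phi_{v'}$ are functions on $A=\{u\le0\}$, and $t\notin A^\circ$. Lemma 1 b) gives $k(x_t)\phi_v\sim k(x_t)\phi_{v'}$. The class of $k(x_t)\phi_v$, where $v$ maximizes $u$, is thus a well defined function of $u\in O_t$. It is locally constant, because the maximizers of a form close to $u$ are among those of $u$. So it is constant.

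Now fix a generic $u$ with maximizer $v$, scaled so that $u(v)=1$. If $|u(t)|<1$, both $u$ and $-u$ belong to $O_t$. Hence
$$k(x_t)\phi_v\sim k(x_t)\phi_{-v}\qquad\text{for all $k$, whenever }|u(t)|<1. \tag{4}$$

*Second step.* Start from $\phi=\phi_{-v}$, which is a function on $\{u\ge0\}$. Among the sites on which $\phi$ actually depends, let $r$ maximize $u$. If $u(r)\ge2$, apply lemma 2 with $t=r-v$ and replace $\phi$ by $\tilde\phi$, which is still a function on $\{u\ge0\}$.

This can be repeated only finitely many times. Indeed, for a large constant $a$, the sum of $a^{u(s)}$ over the sites on which $\phi$ depends decreases by at least $1/2$ each time. We obtain $\phi\sim\phi_{-v}$ on $\{0\le u<2\}$.

Suppose that the highest site $r$ of this function satisfies $u(r)\ge1$. Put $t=r-v$, so that $0\le u(t)<1$, and take $\tilde\phi$ from lemma 2. For every $k$,
$$k(x_t)\phi\sim k(x_t)\phi_{-v}\sim k(x_t)\phi_v\sim k(x_t)\tilde\phi .$$
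The first relation is lemma 1 b) in $\{u\ge0\}$, the second is (4), and the third is lemma 1 b) in $\{u<u(t)+1\}$.

So $k(x_t)(\phi-\tilde\phi)$ is a centred function on the slab $A=\{|u-u(t)|\le1\}$, for which $A^\circ=\{t\}$. By lemma 1 a), $\gamma_t[k(x_t)(\phi-\tilde\phi)]=0$ for every $k$. Since conditional probabilities are positive, $\phi=\tilde\phi$. This is a contradiction, because $\tilde\phi$ does not depend on $x_r$.

Thus $\phi$ is a function on $\{0\le u<1\}$. The same argument for $-u$ gives $\phi'\sim\phi$ on $\{-1<u\le0\}$. For $A=\{|u|<1\}$ we have $A^\circ=\emptyset$, so $\phi=\phi'$. This function can only depend on sites where $u=0$, that is, on $x_0$. ◇

### 3.3 What the observations determine.

**Lemma 4** *For any parameter, the union of two observable sets $A,B$ is observable.*

A function on $A\cup B$ is a sum of products $\phi_1\phi_2$, with $\phi_1$ on $A$ and $\phi_2$ on $B\setminus A$. Up to a term cancelled by $\gamma_{A^\circ}$, we can replace $\phi_1$ by $Qf$ for an observed $f$ on $A$. The result is a sum of products $(Qf_1)\phi_3$, with $f_1$ observed on $A\setminus B$ and $\phi_3$ on $B$. Up to a term cancelled by $\gamma_{B^\circ}$, we can replace $\phi_3$ by $Qf_3$ for an observed $f_3$ on $B$. Finally $(Qf_1)(Qf_3)=Q(f_1f_3)$, and $\gamma_{(A\cup B)^\circ}$ cancels all the errors. ◇

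In particular, by (1) with $k=1$, the set $\Lambda$ is observable when $\theta$ is regular of order $L$.

We regard a law of $Y_\Gamma$ as a matrix, with rows indexed by $y_\Lambda$ and columns by $y_{\Gamma\setminus\Lambda}$. Let $\mathcal P(\theta)$ be the convex hull of the laws of $Y_\Gamma$ under $\gamma_\Gamma$, for all boundary conditions. It is compact, and contains the law of $Y_\Gamma$ for each $\pi\in\mathcal G(\theta)$.

**Lemma 5** *Every $P\in\mathcal P(\theta)$ is of the form $\Psi_\theta R$, where $R$ is a table of probabilities of total mass one. If $\theta$ is regular of order $L$, the columns of $P$ span $V(\theta)$.*

For the first assertion, take for $R$ the joint law of $X_{\partial\Lambda}$ and $Y_{\Gamma\setminus\Lambda}$.

For the second, let $s\in(\Lambda+N)\setminus\Lambda$. Choose $u$ with $u(s)<\min_\Lambda u$, and a vertex $v$ maximizing $u$. By (3), the set $s+\Lambda^v$ contains $s$ and lies in $\Gamma\setminus\Lambda$. The union $A$ of these sets is observable by lemma 4.

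Let $f(y_\Lambda)$ be orthogonal to the columns of $P$. The function $\phi=\gamma_\Lambda Qf$ is on $A$, so there is an observed $f'$ on $A$ with $\gamma_{A^\circ}(Qf'-\phi)=0$. Under the mixture of Gibbs laws that defines $P$,
$$0=E[ff']=E[Qf\cdot Qf']=E[Qf\cdot\phi]=E[\phi^2].$$
All configurations on $\Gamma$ have positive probability, so $\phi=0$ and $Qf$ is centred. Lemma 1 gives $\gamma_{\Lambda^\circ}Qf=0$. By (2), $f$ is orthogonal to $V(\theta)$. ◇

### 3.4 Recovering the parameter.

In b) below, $\tau$ is a direction in the affine span of the set of parameters on $F$, where $\Psi_\theta$ is a smooth function of $\theta$.

**Proposition 1** *Let $\theta$ be regular of order $L$.*

*a) If $|F'|\le|F|$ and $V(\theta)\subset V(\theta')$, then $\theta'$ is a relabelling of $\theta$.*

*b) If the derivative of $\Psi_\theta$ in the direction $\tau$ has all its columns in $V(\theta)$, then $\tau=0$.*

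We write $\gamma'$ and $Q'$ for the objects attached to $\theta'$. The symbol $\sim$ always refers to $\theta$. By (2), the inclusion in a) means that, for observed $f$ on $\Lambda$,
$$\gamma'_{\Lambda^\circ}Q'f=0\ \Longrightarrow\ \gamma_{\Lambda^\circ}Qf=0. \tag{5}$$

*First step: $\Lambda_L$ is observable for $\theta'$.* On the observed functions on $\Lambda_L$, consider the maps $f\mapsto\gamma'_{\Lambda_L^\circ}Q'f$ and $f\mapsto\gamma_{\Lambda_L^\circ}Qf$. By (5) and lemma 1, the kernel of the first is contained in that of the second. The first has rank at most $|F'|^{|\partial\Lambda_L|}$, and the second has rank $|F|^{|\partial\Lambda_L|}$. So $|F'|=|F|$, the first map is onto, and the kernels are equal. The same holds on every translate of $\Lambda_L$.

*Second step: one site.* For $k\in\mathbf R^{F'}$ and $v\in\mathcal V$, choose an observed $f_v^k$ on $\Lambda^v$, linear in $k$, with
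$$\gamma'_{(\Lambda^v)^\circ}Q'f_v^k=k(x_0). \tag{6}$$
Applying (5) to $f_v^k-f_{v'}^k$ gives $Qf_v^k\sim Qf_{v'}^k$. By lemmas 3 and 1, there is a linear map $M:\mathbf R^{F'}\to\mathbf R^F$ such that, for all $v$,
$$\gamma_{(\Lambda^v)^\circ}Qf_v^k=(Mk)(x_0). \tag{7}$$
The equality of kernels shows that $M$ is injective, hence bijective. If $g$ is a function on $F^o$ and $k=Q'g$, we can apply (5) to $f_v^k-g(y_0)$. This gives
$$MQ'g=Qg,\qquad\text{and in particular}\quad M1=1. \tag{8}$$

*Third step: several sites.* Let $\mathbf M$ denote the action of $M$ on each coordinate in $\bar N$. We claim that for every function $\phi$ on $(F')^{\bar N}$ there is an observed $f$ on $\Lambda$ with
$$\gamma'_{\Lambda^\circ}(Q'f-\phi)=0\quad\text{and}\quad\gamma_{\Lambda^\circ}(Qf-\mathbf M\phi)=0. \tag{9}$$
By linearity, it suffices to treat products of one-site functions. Fix a generic $u$ with maximizer $v$. We insert the factors in decreasing order of $u$, starting from $\phi=f=1$.

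Let $s\in\bar N$ and $B=\Lambda\cap\{u>u(s)\}$. Suppose that $\phi$ is a function on $\bar N\cap B$ which satisfies (9) with some $f$. The union of the sets $t+\Lambda^{-v}$, $t\in\bar N\cap B$, is contained in $B$, and is observable for $\theta'$ by lemma 4. So there is an observed $f_2$ on $B$ with $\gamma'_{B^\circ}(Q'f_2-\phi)=0$. By (5), $Qf_2\sim Qf\sim\mathbf M\phi$. Since $B$ is convex, lemma 1 gives $\gamma_{B^\circ}(Qf_2-\mathbf M\phi)=0$.

Let $f_1$ be the translate of $f_v^k$ to $s+\Lambda^v$, a subset of $\Lambda\setminus B$. Then
$$Q(f_1f_2)-(Mk)(x_s)\,\mathbf M\phi=\big(Qf_1-(Mk)(x_s)\big)Qf_2+(Mk)(x_s)\big(Qf_2-\mathbf M\phi\big).$$
By (7), the first term on the right is cancelled by $\gamma_{(s+\Lambda^v)^\circ}$. The second is cancelled by $\gamma_{B^\circ}$. The same computation holds for $\theta'$, using (6). Hence $f_1f_2$ satisfies (9) for $k(x_s)\phi$, and the claim is proven.

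If $\gamma'_0\phi=0$, then (9) and (5) show that $\mathbf M\phi$ is centred. Since $\Lambda_1^\circ=\{0\}$, lemma 1 gives $\gamma_0\mathbf M\phi=0$. Among functions on $\bar N$, the kernels of $\gamma'_0$ and $\gamma_0$ have the same dimension, so
$$\mathbf M(\ker\gamma'_0)=\ker\gamma_0. \tag{10}$$

*Fourth step: $M$ is a permutation.* The space $\ker\gamma'_0$ is stable under multiplication by $k(x_v)$. By (10), $\ker\gamma_0$ is stable under $R=M\,\mathrm{diag}(k)\,M^{-1}$ acting on the coordinate $v$.

Fix $a\ne b$ in $F$ and a configuration $\xi$ on $N\setminus\{v\}$. By i), there is a function $g(x_0)$ with conditional mean 0 given $(x_v=b,\xi)$ and conditional mean 1 given $(x_v=a,\xi)$. The function $g(x_0)\mathbf 1\{x_v=b\}\mathbf 1_\xi$ lies in $\ker\gamma_0$. So does its image $g(x_0)R(x_v,b)\mathbf 1_\xi$, which forces $R(a,b)=0$.

Thus $M$ conjugates diagonal matrices into diagonal matrices, and has one nonzero entry in each row and column. As $M1=1$, it is a permutation matrix. After relabelling, (8) gives $Q'=Q$. By (10), $\gamma'_0$ and $\gamma_0$ are projections onto the functions of $x_N$ with the same kernel, so they are equal. This proves a).

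To prove b), we repeat the argument with functions taking values in the ring $\mathbf D=\mathbf R[e]/(e^2)$, and with $\theta'=\theta+e\tau$. This means that $\gamma'$, $Q'$ and $\Psi_{\theta'}$ are the first order expansions in the direction $\tau$. The hypothesis says that $\Psi_{\theta'}=\Psi_\theta(I+eR_1)$ for a real matrix $R_1$, so (5) holds. Lemmas 1 and 3 are only used for $\theta$, and apply to each real component. The proof of lemma 4 is valid over $\mathbf D$.

In the first step, the map attached to $\theta'$ has a $\mathbf D$-linear right inverse, because its reduction modulo $e$ is onto. The second step gives $M=I+eM_1$, which is invertible. The third step is unchanged, dimensions being counted over $\mathbf R$. The fourth shows that the commutator of $M_1$ with any diagonal matrix is diagonal. So $M_1$ is diagonal, and $M1=1$ gives $M_1=0$. Then (8) and (10) give $Q'=Q$ and $\gamma_0'=\gamma_0$, that is, $\tau=0$. ◇

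Theorem 1 follows. If $P$ is the common law of $Y_\Gamma$, lemma 5 shows that its columns span $V(\theta)$ and lie in $V(\theta')$, and proposition 1 gives a). For b), relabel so that $\theta'=\theta$. By lemma 4 every finite set lies in an observable one, so every local function $\phi$ satisfies $\phi\sim Qf$ for an observed $f$. Its expectation is then $E f(Y)$ under both $\pi$ and $\pi'$. ◇

### 3.5 Almost every potential is regular.

We now prove theorem 2. Conditions i) and ii) require that some determinants, and at least one maximal minor of $\Psi_{\theta,\Lambda_L}$, do not vanish. These are analytic functions of the potential. It is therefore enough to show that each determinant, and one minor, is not identically zero on the one-site and two-site potentials. For i), the Potts weights $1+\mathbf 1\{x_s=x_t\}$ will do.

For ii), write $A=\Lambda_L$, with $L\ge d+1$. Up to positive factors on its columns, $\Psi_{\theta,A}$ is the matrix
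$$\tilde\Psi(y,\xi)=\sum_{x\in F^A:\ x_{\partial A}=\xi,\ o(x)=y}\ \prod_{C\cap A^\circ\ne\emptyset}w_C(x).$$
Its minors are polynomials in the values of the weights. So it suffices to find translation invariant *complex* weights for which its columns are independent.

*First step: choice of the weights.* Let $m$ be the largest size of a fibre. The case $m=1$ is trivial, so assume $m\ge2$. Identify $\mathbf Z_m$ with $\{0,\dots,m-1\}$ and put $\omega=e^{2\pi i/m}$.

Let $\eta:F\to\{0,1\}$ be the indicator of a largest fibre. It is a function of $o(x)$. Let $F_*$ consist of this fibre and $m$ other states, which exist because $2m\le|F|$. Choose $z:F\to\mathbf Z_m$ such that $(z,\eta)$ is a bijection from $F_*$ to $\mathbf Z_m\times\{0,1\}$, and such that $z$ is injective on every fibre. This is done by defining $z$ on $F_*$ first, and then extending it in each fibre.

Let $\alpha_n$, $n\in N$, be distinct positive integer powers of $m$, and let $\varepsilon>0$. Writing $z_s=z(x_s)$ and $\eta_s=\eta(x_s)$, we take
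$$w_{\{s\}}=\mathbf 1_{F_*}(x_s)\,\omega^{\eta_sz_s},\qquad 
w_{\{s,t\}}=\omega^{z_sz_t}\exp\big(i\varepsilon(\eta_s\alpha_{t-s}z_t+\eta_t\alpha_{s-t}z_s)\big).$$

The matrix $\tilde\Psi$ splits into blocks according to $y_{\partial A}=o(\xi)$. Fix a block. In it, $\xi$ is determined by $\zeta=z(\xi)$. Adding the rows that have a given value $\eta\in\{0,1\}^{A^\circ}$, we obtain the function
$$\chi_\eta(\zeta)=\sum_{z\in\mathbf Z_m^A:\ z_{\partial A}=\zeta}\omega^{S(z)}\prod_{s\in A^\circ}e^{i\varepsilon\beta_sz_s}\Big(\omega^{z_s}e^{i\varepsilon\sum_n\alpha_nz_{s+n}}\Big)^{\eta_s}.$$
Here $S(z)$ is the sum of $z_sz_t$ over the pairs of neighbors that meet $A^\circ$. The numbers $\beta_s\in[0,\sum_n\alpha_n]$ come from the fixed values of $\eta$ on $\partial A$. We must show that the $\chi_\eta$ span all functions on $\mathbf Z_m^{\partial A}$.

*Second step: the Gram matrix.* It suffices to prove that
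$$G(\zeta,\zeta')=(2m)^{-|A^\circ|}\sum_\eta\overline{\chi_\eta(\zeta)}\,\chi_\eta(\zeta')$$
is invertible. Call the two summation variables $z$ and $z+h$, with $h\in\mathbf Z_m^A$. Then $G(\zeta,\zeta')$ is the sum, over the $h$ with $h_{\partial A}=\zeta'-\zeta$, of
$$g_h(\zeta)=m^{-|A^\circ|}\sum_{z:\ z_{\partial A}=\zeta}\omega^{S(z+h)-S(z)}\prod_{s\in A^\circ}\kappa_s(z),$$
where
$$\kappa_s=\tfrac12\,e^{i\varepsilon\beta_sj_s}\Big(1+\omega^{h_s}e^{i\varepsilon\sum_n\alpha_nj_{s+n}}\Big),\qquad j_t=((z_t+h_t)\bmod m)-z_t .$$
The integer $j_t$ depends only on $z_t$ and $h_t$. It satisfies $|j_t|<m$, and vanishes exactly when $h_t=0$. We have $g_0=1$. Hence $G$ is strictly diagonally dominant as soon as
$$\sum_{h\ne0}\max_\zeta|g_h(\zeta)|<1. \tag{11}$$

*Third step: a bound for $g_h$.* Let $|h|$ be the number of nonzero coordinates of $h$. Put $\bar h_s=\sum_{n\in N}h_{s+n}\in\mathbf Z_m$ and
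$$J=\{s\in A^\circ:h_s\ne0\},\qquad \bar J=\{s\in A^\circ:\bar h_s\ne0\}.$$
For fixed $\zeta$, the exponent $S(z+h)-S(z)$ equals $\sum_{s\in A^\circ}z_s\bar h_s$ plus a constant, modulo $m$. So $|g_h(\zeta)|$ is the modulus of a Fourier coefficient of $\prod_s\kappa_s$, at a frequency whose support is $\bar J$. As a function of $z_{A^\circ}$, this product depends only on $z_J$. Therefore $g_h=0$ unless $\bar J\subset J$. When $\bar J\subset J$, we call $h$ *admissible*.

Put $\rho=\cos(\pi/m)$. Fix $\sigma\in(\rho,1)$, and then $r\ge1$ with $\sigma(1+m/r)\le1$. For a function $f=\sum_a\hat f(a)\omega^{a\cdot z}$ of $z_{A^\circ}$, define
$$\|f\|=\sum_a|\hat f(a)|\,r^{|a|}.$$
This norm is submultiplicative, so $|g_h(\zeta)|\le r^{-|\bar J|}\prod_s\|\kappa_s\|$.

Each $\kappa_s$ depends on at most $|\bar N|$ coordinates, and differs from $(1+\omega^{h_s})/2$ by $O(\varepsilon)$. Assume $\varepsilon m\sum_n\alpha_n<\pi$, and put $b=\cos(\varepsilon/2)$. With a constant $c$ depending only on $m$, $N$ and $r$, we have:

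- $\|\kappa_s\|\le\rho+c\varepsilon$ if $s\in J$.
- $\|\kappa_s\|\le1+c\varepsilon$ for every $s$.
- If $s\notin J+\bar N$, then $\kappa_s$ does not depend on $z_{A^\circ}$, and $\|\kappa_s\|\le1$. If moreover $h$ is nonzero at some neighbor of $s$, then $\sum_n\alpha_nj_{s+n}$ is a nonzero integer, by the choice of the $\alpha_n$, and $\|\kappa_s\|\le b$.

By (1), every site of $A$ has a neighbor in $A^\circ$. So at least $|h|/|N|$ sites of $A^\circ$ have a neighbor where $h\neq0$, and at most $|\bar N||J|$ of them lie in $J+\bar N$. Now fix $\varepsilon$, independently of $L$, so small that
$$(\rho+c\varepsilon)(1+c\varepsilon)^{|N|}\,b^{-|\bar N|}\le\sigma .$$
We obtain
$$|g_h(\zeta)|\le\sigma^{|J|}\,r^{-|\bar J|}\,b^{|h|/|N|}. \tag{12}$$

*Fourth step: summation.* Let $p=\lfloor L/(d+1)\rfloor$ and $A_{v,k}=kv+\Lambda_{L-k}$. For each $v$ these sets decrease with $k$. For $1\le k\le p$, put
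$$I_k=\bigcup_{v\in\mathcal V}(A_{v,k-1}\setminus A_{v,k}).$$
Every site belongs to at most $|\mathcal V|$ of the $I_k$.

For fixed $k$, we can list the sites of $A\setminus I_k$ as $t_1,t_2,\dots$ with the following property: each $t_l$ is a neighbor of some $s_l\in A^\circ$ such that all the other points of $s_l+\bar N$ lie in $I_k\cup\{t_1,\dots,t_{l-1}\}$.

To do so, take the vertices $v$ one after the other. For each, list the remaining points $t$ of $A_{v,k}\setminus I_k$ in increasing order of a generic form that is maximal on $K$ at $v$. The site $s=t-v$ satisfies $s+\bar N\subset A_{v,k-1}$, and $t$ is the highest point of $s+\bar N$. The other points of $s+\bar N$ are therefore in $I_k$ or already listed. By (1), the list exhausts $A\setminus I_k$. The $s_l$ are distinct, because $t_l$ is the last listed point of $s_l+\bar N$.

The weight $\mathbf 1\{\bar J\subset J\}\,\sigma^{|J|}r^{-|\bar J|}$ is a product over $s\in A^\circ$ of factors at most 1. The factor at $s$ is $\mathbf 1\{\bar h_s=0\}$ if $h_s=0$. If $h_s\ne0$, it is $\sigma$ or $\sigma/r$, according to whether $\bar h_s$ vanishes or not. The factor at $s_l$ involves $h$ only on $I_k\cup\{t_1,\dots,t_l\}$, and its sum over $h_{t_l}$ is at most $\max(1,\sigma(1+m/r))=1$. Discarding the other factors and summing from the last site to the first, we get
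$$\sum_{h\text{ admissible, }h_{I_k}\text{ given}}\sigma^{|J|}r^{-|\bar J|}\le1. \tag{13}$$
The same list shows that an admissible $h$ which vanishes on $I_k$ is zero.

For each admissible $h\ne0$ there is thus a $k$ with $0<|h_{I_k}|\le|\mathcal V||h|/p$. By (12) and (13), the sum in (11) is at most
$$p\Big[\big(1+m\,b^{\,p/(|N||\mathcal V|)}\big)^{|A|}-1\Big].$$
Here $b<1$ is fixed, $p$ grows linearly with $L$, and $|A|=O(L^d)$. The bound tends to 0 and does not depend on the block. So (11) holds for all large $L$, and theorem 2 is proven. ◇

## 4 Estimation without simulation.

Let $\Theta$ be a compact set of parameters on $F$, and let the true parameter $\theta_*\in\Theta$ be regular of order $L$. The other points of $\Theta$ need not be regular. Denote by $\delta(\theta)$ the Euclidean distance from $\theta$ to the nearest relabelling of $\theta_*$ on $F$. In this section, norms of matrices are Euclidean.

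We observe $Y$ on a finite set $D$ containing $n\ge1$ translates of $\Gamma$. Let $\hat P$ be the matrix of the frequencies of the patterns seen on these translates. Put
$$U(\theta,P)=\min_{\|R\|\le2}\|P-\Psi_\theta R\|,$$
and let $\hat\theta_D$ be a measurable minimizer of $U(\cdot,\hat P)$ on $\Theta$. This estimator requires one pass over the data, followed by a minimization whose size does not depend on $D$.

**Theorem 3** *There are constants $c,c'>0$ such that the following holds for every $\pi\in\mathcal G(\theta_*)$.*

*a) For all $D$ and all $t>0$,*
$$\Pr\big(\delta(\hat\theta_D)\ge t\big)\le c'e^{-cnt^2}.$$

*b) Assume that $\pi$ is stationary and ergodic, that $\Theta$ contains no other relabelling of $\theta_*$, and that $\Theta$ is a $C^1$ submanifold without boundary near $\theta_*$. Then $\sqrt n(\hat\theta_D-\theta_*)$ converges to a centred Gaussian law along cubes increasing to $\mathbf Z^d$.*

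*c) Assume that $Q$ is the same throughout $\Theta$ and that $D$ is a cube. Let $\tilde\theta_D$ maximize over $\Theta$ the likelihood of $Y_D$, computed with any fixed boundary condition. Then*
$$\Pr\big(\delta(\tilde\theta_D)\ge t\big)\le c'e^{c'|\partial D|-cnt^2}.$$

We first establish two inequalities. The function $U$ is continuous, 1-Lipschitz in $P$ and invariant under relabelling. By lemma 5, it vanishes when $P\in\mathcal P(\theta)$.

Let $\Pi_\theta$ be the orthogonal projection onto $V(\theta)^\perp$. It is smooth near $\theta_*$, where $\Psi_\theta$ has independent columns. Let $\dot\Pi(\tau)$ be its derivative at $\theta_*$. For $P\in\mathcal P(\theta_*)$,
$$\dot\Pi(\tau)P=0\ \Longrightarrow\ \tau=0. \tag{14}$$
Indeed, lemma 5 turns the hypothesis into $\dot\Pi(\tau)\Psi_{\theta_*}=0$. Differentiating $\Pi_\theta\Psi_\theta=0$ then shows that proposition 1 b) applies.

The first inequality is that, for some $c_0>0$,
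$$U(\theta,P)\ge c_0\,\delta(\theta)\qquad\text{for all }\theta\in\Theta,\ P\in\mathcal P(\theta_*). \tag{15}$$
If not, there is a sequence $(\theta_j,P_j)\to(\theta,P)$ with $\delta(\theta_j)>0$ and $U(\theta_j,P_j)/\delta(\theta_j)\to0$. Then $U(\theta,P)=0$, so $V(\theta_*)\subset V(\theta)$ by lemma 5, and $\theta$ is a relabelling of $\theta_*$. After relabelling and extraction, $\theta_j\to\theta_*$ and $(\theta_j-\theta_*)/|\theta_j-\theta_*|$ tends to a unit vector $\tau$. Since $U(\theta_j,P_j)\ge\|(\Pi_{\theta_j}-\Pi_{\theta_*})P_j\|$, we get $\dot\Pi(\tau)P=0$. This contradicts (14).

The second inequality holds for any $\theta$, under any law that is invariant under the corresponding $\gamma_D$:
$$\Pr\big(\mathrm{dist}(\hat P,\mathcal P(\theta))\ge t\big)\le c_2e^{-c_1nt^2}, \tag{16}$$
with constants depending only on $N$, $L$ and $|F^o|$.

To see this, let $E_s$ be the indicator matrix of the pattern on $s+\Gamma$, and let $\bar E_s$ be its conditional mean given $X$ outside $s+\Gamma$. The average of the $\bar E_s$ lies in the convex set $\mathcal P(\theta)$. Divide the sites $s$ into a bounded number of classes, so that within a class the blocks $s+\Gamma$ are disjoint and not adjacent. Given $X$ outside the blocks of a class, the matrices $E_s-\bar E_s$ of that class are independent, bounded and of mean zero. Hoeffding's inequality, applied to each class and each entry, gives (16).

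To prove a), let $P$ be the point of $\mathcal P(\theta_*)$ nearest to $\hat P$. By (15),
$$c_0\,\delta(\hat\theta_D)\le U(\hat\theta_D,\hat P)+\|\hat P-P\|\le U(\theta_*,\hat P)+\|\hat P-P\|\le2\|\hat P-P\|,$$
and (16) concludes.

For b), we use the following special case of Dedecker's theorem [9]. Let $(Z_s)$ be a bounded, stationary, ergodic field such that $Z_0$ has conditional mean zero given all $Z_s$ with $s$ outside some finite set. Then the sums over growing cubes, divided by the square root of the volume, converge to the centred Gaussian law with covariance $\sum_sE[Z_0\otimes Z_s]$.

We apply it to $Z_s=\Pi_{\theta_*}E_s$. The field $(X,Y)$ is ergodic, being a function of $X$ and of an independent i.i.d. field. By (2), $Z_s$ has conditional mean zero given $(X,Y)$ outside $s+\Lambda$. Hence $\sqrt n\,\Pi_{\theta_*}\hat P$ is asymptotically Gaussian.

By the ergodic theorem, $\hat P$ tends to some $P_*\in\mathcal P(\theta_*)$. Near $(\theta_*,P_*)$ the constraint $\|R\|\le2$ is inactive, so $U(\theta,P)=\|\Pi_\theta P\|$. Take a chart $a\mapsto\theta(a)$ of $\Theta$ with $\theta(0)=\theta_*$. Uniformly for $\sqrt n\,a$ in bounded sets,
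$$\Pi_{\theta(a)}\hat P=\Pi_{\theta_*}\hat P+Ta+o_P(n^{-1/2}),$$
where the linear map $T$ is injective by (14). By a), the coordinate $\hat a$ of $\hat\theta_D$ is $O_P(n^{-1/2})$. It follows that
$$\sqrt n\,\hat a=-(T^*T)^{-1}T^*\sqrt n\,\Pi_{\theta_*}\hat P+o_P(1),$$
which proves b).

To prove c), denote the likelihood by $\psi_\theta^D$, and let $\mathcal E$ be the event $\mathrm{dist}(\hat P,\mathcal P(\theta_*))\le c_0t/2$. Its complement is controlled by (16). If $\theta\in\Theta$ and $\delta(\theta)\ge t$, then on $\mathcal E$, by (15),
$$\mathrm{dist}(\hat P,\mathcal P(\theta))\ge U(\theta,\hat P)\ge c_0t/2 .$$
So (16), applied at $\theta$, gives $\psi_\theta^D(\mathcal E)\le c_2\exp(-c_1c_0^2nt^2/4)$.

Choose a net of mesh $1/|D|$ in $\{\theta\in\Theta:\delta(\theta)\ge t\}$, of cardinality polynomial in $|D|$. The log-likelihood has a Lipschitz constant $O(|D|)$, and a change of boundary condition modifies it by $O(|\partial D|)$. Therefore, whenever $\delta(\tilde\theta_D)\ge t$ for the data $y$, some point $\theta$ of the net satisfies
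$$\Pr(Y_D=y)\le e^{O(|\partial D|)}\psi^D_\theta(y).$$
Summing over these $y\in\mathcal E$ and over the net gives c), since $\log|D|=O(|\partial D|)$. ◇

## 5 Comments.

1) *The restriction $d\ge2$ is necessary.* We recall the construction of [11]. Let $T$ be a positive transition matrix on $F$ with stationary law $\nu$, and let $a\ne b$ lie in the same fibre of $o$. With $e_a,e_b$ the coordinate vectors, put $G=I+\varepsilon\, e_a(e_a-e_b)^{\top}$. This matrix fixes the constant vector and commutes with the indicators of the fibres. For small $\varepsilon$, $G^{-1}TG$ is thus a positive transition matrix, with stationary law $\nu G$, which gives the same law to $o(X)$. Its derivative in $\varepsilon$ is not zero, since $Te_a$ is not a multiple of $e_a$. So, for nearest neighbor interactions with $|F^h|,|F^o|\ge2$, no parameter is identifiable on $\mathbf Z$, while almost every parameter is identifiable on $\mathbf Z^2$.

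2) *Other consequences.* At a regular parameter, theorem 1 shows that $|F|$ is the least number of states that can produce the observed law with the neighborhood $N$. It also shows that distinct Gibbs fields have distinct observed laws, so that a phase transition is never concealed by the observation.

3) *Independent noise.* When the noise acts independently at each site, the joint field does not satisfy i), and one should take $F=F^h$ and put the noise in $Q$. If the laws $Q(\cdot|x)$ are linearly independent, every finite set is observable. Condition i) holds for Ising and Potts interactions whose couplings at the vertices of $K$ are nonzero. Theorems 1 and 3 therefore cover the Ising field with Bernoulli noise of [18] whenever $\beta\ne0$ and $p\ne1/2$.

4) *What is not proven.* We do not know whether theorem 2 remains true for a nonconstant map $o$ with a fibre containing more than half of $F$. This case does not occur in the product model. The order $L$ given by our proof is large, and the table $\hat P$ has exponential size in $|\Gamma|$, so we make no claim that $\hat\theta_D$ is practical or efficient. Finally, the convergence of the EM Gibbsian iteration itself is not addressed: the estimator of section 4 dispenses with its expectation step.

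## References.

[1] G. Alexandrovich, H. Holzmann and A. Leister: Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103 (2016).

[2] E. S. Allman, C. Matias and J. A. Rhodes: Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, pp 3099–3132 (2009).

[3] N. Alon, N. Linial and R. Meshulam: Additive bases of vector spaces over prime fields. *J. Combin. Theory Ser. A* 57 (1991).

[4] J. Besag: Statistical analysis of non-lattice data. *The Statistician* 24 (1975).

[5] D. Blackwell and L. Koopmans: On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.* 28 (1957).

[6] B. Chalmond: An iterative Gibbsian technique for reconstruction of m-ary images. *Pattern Recognition* 22, pp 747–761 (1989).

[7] F. Comets and B. Gidas: Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* 2, pp 142–170 (1992).

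[8] F. Comets and M. Janžura: A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35 (1998).

[9] J. Dedecker: A central limit theorem for stationary random fields. *Probab. Theory Related Fields* 110 (1998).

[10] A. Frigessi and M. Piccioni: Parameter estimation for two-dimensional Ising fields corrupted by noise. *Stoch. Proc. Appl.* 34, pp 297–311 (1990).

[11] E. J. Gilbert: On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.* 30, pp 688–697 (1959).

[12] Y. Jia and A. Capel: A generic quantum Wielandt's inequality. arXiv:2301.08241 (2023).

[13] H. Künsch, S. Geman and A. Kehagias: Hidden Markov random fields. *Ann. Appl. Probab.* 5, pp 577–602 (1995).

[14] A. Molnar, J. Garre-Rubio, D. Pérez-García, N. Schuch and J. I. Cirac: Normal projected entangled pair states generating the same state. arXiv:1804.04964 (2018).

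[15] A. Molnar, Y. Ge, N. Schuch and J. I. Cirac: A generalization of the injectivity condition for projected entangled pair states. arXiv:1706.07329 (2017).

[16] D. Pérez-García, F. Verstraete, M. M. Wolf and J. I. Cirac: PEPS as unique ground states of local Hamiltonians. *Quantum Inf. Comput.* 8 (2008).

[17] T. Petrie: Probabilistic functions of finite state Markov chains. *Ann. Math. Statist.* 40 (1969).

[18] L. Younes: Parameter estimation for imperfectly observed Gibbs fields and some comments on Chalmond's EM Gibbsian algorithm. Université Paris Sud (1991).
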